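\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\T}{\mathcal{T}}

\title{Exact Evaluation of the Mean Cycle Time\\ for Phase-Type Matrices With Constant Parts\\ of Tropical Rank at Most Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study max-plus linear systems governed by independent, identically distributed random matrices with independent entries. Each entry is a real constant, or a constant plus a phase-type random variable. The problem is to find the mean cycle time exactly.

We solve the problem for matrices of any order, with any number of random entries, provided that the matrix of constants has tropical rank at most two. This condition holds for every second-order system and for systems whose constants are distances in a tree. The mean cycle time is determined by a finite system of linear equations, with coefficients given by an explicit linear ordinary differential equation. If, in addition, a power of the matrix of constants has rank one and the random variables are exponential, the answer is a rational expression in the rates, the constants, and exponentials of their products. Three families of matrices are worked out in detail.
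\end{abstract}

\section{Introduction}

Production lines, communication networks and other systems with synchronization are often described by recursions that are linear over the max-plus semiring \cite{BCOQ,HOW}. Their basic performance measure is the mean cycle time, or Lyapunov exponent. It is rarely known exactly, especially when random and deterministic activities run at the same time.

Krivulin \cite{K} evaluated the mean cycle time for several second-order matrices with one random entry, the other entries being zero or a common constant. Krivulin and Vasilyev \cite{KV} allowed two different constants. In these works each pattern of entries requires its own analysis.

This paper gives one exact procedure for matrices whose independent entries are constants or shifted phase-type variables. For second-order matrices, there is no restriction on the constants or on the number and position of the random entries. For higher orders, the matrix of constants must have tropical rank at most two. The procedure covers all matrices with exponential and constant entries in \cite{K,KV}. For rank three or more we obtain only a characterization of the mean cycle time, and no finite procedure.

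The idea is to replace a state vector by the largest vector that has the same image under the matrix of constants. Up to translation, these largest vectors form a complex whose dimension is the tropical rank minus one. In rank two, a single continuous variable therefore describes all deterministic activities in progress.

Sections~2 and~3 state the problem and review earlier work. Section~4 presents the results, and the Appendix contains the proofs.

\section{Preliminary Observations}

\subsection{Motivating Examples}

\subsubsection{Manufacturing}
Let $n$ plants lie on a road network without circuits. In every cycle each plant makes a new batch and ships its previous output to the others. A plant ends the cycle when its batch is ready and all deliveries have arrived. Production times are random. A delivery takes a time equal to the road distance, possibly increased by a random handling time.

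\subsubsection{Telecommunications}
Let two stations work in rounds, so that a station ends a round after finishing its own computation and receiving a message from its partner. Each of the four activities has a fixed latency, and any of them may suffer a further random delay.

\subsection{Problem Representation and Preliminary Analysis}

Write $(A\otimes z)_i=\max_j(a_{ij}+z_j)$. Both examples have the form
\begin{equation}\label{E-sys}
z(k)=A(k)\otimes z(k-1),\qquad a_{ij}(k)=c_{ij}+\xi_{ij}(k),
\end{equation}
where $C=(c_{ij})$ is a real matrix of order $n$. We make the following assumption throughout.

\medskip\noindent
\textbf{Assumption.} The variables $\xi_{ij}(k)$ are independent, and their laws do not depend on $k$. Each is zero or of phase type, and they are not all almost surely zero.
\medskip

Thus $\xi_{ij}$ is the absorption time of a finite continuous-time Markov chain with generator $T_{ij}$, whose absorbing state is accessible from every state. We call this chain the \emph{clock} $(i,j)$, and say that it \emph{stops} when it is absorbed. The clock of a constant entry has only the stopped state.

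By the subadditive ergodic theorem \cite{Kingman}, the mean cycle time
$$
\lambda=\lim_{k\to\infty}\frac1k\max_i z_i(k)
$$
exists almost surely and in mean. It is a constant independent of $z(0)$.

We write $C^k$ for max-plus powers of $C$; other matrix products without $\otimes$ are ordinary ones. For $I\subset[n]=\{1,\dots,n\}$, the indicator vector of $I$ is $\one_I$. A vector of ones is denoted by $\one$. A function $h$ is \emph{homogeneous} if $h(z+t\one)=h(z)+t$, and the same term applies componentwise to vector functions.

The \emph{tropical rank} of $C$ is the largest $r$ for which some $r\times r$ submatrix has a unique permutation of maximum weight. By \cite[Theorem~4.2]{DSS}, it is one plus the dimension of $\{C\otimes u:u\in\R^n\}/\R\one$.

The rank is at most two in both examples. This is trivial for $n=2$. Suppose that $c_{ij}=d(x_i,x_j)$ for points $x_i$ of a metric tree. The function $\phi(x)=\max_j(d(x,x_j)+u_j)$ is convex along every path and has slopes $\pm1$. Hence $\phi(x)=\phi(o)+d(o,x)$, where $o$ is its minimum point. Modulo $\R\one$, all vectors $C\otimes u$ thus lie in a piecewise linear image of the tree, which has dimension at most one.

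\subsection{Previous Results}

For a second-order matrix with independent exponential entries of rate one, $\lambda=407/228$ \cite{Olsder,Resing}. Jean-Marie \cite{JM} treated further exponential and discrete cases. Solutions with different rates and with zero entries are collected in \cite{K}; one of them is
\begin{equation}\label{E-old}
A(k)=\begin{pmatrix}0&\beta_k\\ \gamma_k&0\end{pmatrix},\qquad
\lambda=\frac{4\nu^2+7\nu\sigma+4\sigma^2}{6\nu\sigma(\nu+\sigma)},
\end{equation}
where $\beta_k$ and $\gamma_k$ are exponential with rates $\nu$ and $\sigma$.

When $C=0$, the system is a Markovian Petri net and can be analysed through a finite Markov chain \cite{Molloy,BCOQ}. The difficulty addressed here comes from the constants.

\section{An Overview of Recent Results}

A typical result of \cite{K}, with $\alpha_k$ exponential of rate $\mu$ and $c\ge0$, is
$$
A(k)=\begin{pmatrix}\alpha_k&0\\0&c\end{pmatrix},\qquad
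\lambda=c+\frac{2e^{-3\mu c}}{\mu(2-4\mu ce^{-\mu c}+\mu^2c^2e^{-2\mu c})}.
$$
For one matrix with a zero row, \cite{K} also gives an integral formula valid for any nonnegative law with finite mean. We do not consider laws beyond the phase-type class. The closest later work known to us is \cite{KV}, where the entries are one exponential variable, two positive constants and a zero.

For larger systems, the available methods include series expansions \cite{BH} and simulation \cite{GHM}. Petri nets with concurrent deterministic transitions are treated numerically through multidimensional Fredholm equations \cite{LT}.

Our solution combines several known tools. These are supplementary variables and piecewise deterministic processes \cite{Cox,Davis}, the Poisson equation with the maximum principle, residuation and the cyclicity theorem \cite{BCOQ,HOW}, and the cell structure of tropical polytopes \cite{DS,DSS}.

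\section{Results for Matrices With Random and Constant Entries}

\subsection{The General Solution}

\subsubsection{Equations for Matrices of Any Rank}

For $z\in\R^n$, define
$$
\hat z_j=\min_i\big((C\otimes z)_i-c_{ij}\big).
$$
This is the largest vector with $C\otimes\hat z=C\otimes z$. The map $z\mapsto\hat z$ is monotone, homogeneous and idempotent. Put
$$
W=\{w:\hat w=w\},\qquad \T=W/\R\one,\qquad f(w)=\widehat{C\otimes w}.
$$
The set $\T$ is compact, and $f$ acts on it.

For $w\in W$ and $j\in[n]$, there is a set $I=I(w,j)$ containing $j$ such that
\begin{equation}\label{E-dir}
\widehat{w+t\one_{\{j\}}}=w+t\one_I\qquad\text{for all small }t\ge0.
\end{equation}
Indeed, every coordinate on the left is piecewise affine in $t$ with slopes $0$ and $1$, and the $j$th is at least $w_j+t$.

Next we attach a finite Markov chain, called a \emph{node}, to each index $j$. Node $j$ is \emph{waiting} as long as some clock of row $j$ is running, and its state is then the list of the states of these clocks. When the last one stops, the node starts new copies of the clocks of column $j$. From then on it is \emph{sending}, and its state is the list of the states of the new clocks. All clocks run independently.

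Let $S$ be the product of the state spaces of the nodes. Let $S^+$ consist of the states in which every node is sending, and put $S^-=S\setminus S^+$. For $s\in S^-$, let $j(s)$ be the least index of a waiting node. Write $Q_j$ for the generator of node $j$, acting on the $j$th factor of $S$, and put $Q_I=\sum_{j\in I}Q_j$.

An element of $S^+$ lists the states of all $n^2$ clocks. Let $R$ be the stochastic $S^+\times S$ matrix that regroups them by rows. If some clock of row $i$ is running, node $i$ becomes waiting with the clocks of that row. Otherwise it becomes sending with newly started clocks. With $m=C\otimes w$, define the stochastic matrix
\begin{equation}\label{E-P}
P(w)=\exp\Big(\sum_{i,j}(m_i-c_{ij}-w_j)T_{ij}\Big)\,R\,\exp\Big(\sum_i(\hat m_i-m_i)Q_i\Big),
\end{equation}
where $T_{ij}$ acts on the state of clock $(i,j)$.

We look for a number $\lambda$ and a continuous homogeneous function $H:W\to\R^S$ such that, for all $w\in W$,
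\begin{align}
\partial_IH_s(w)+(Q_IH(w))_s&=0, && s\in S^-,\quad I=I(w,j(s)),\label{E-1}\\
H_s(w)+\lambda&=\big(P(w)H(f(w))\big)_s, && s\in S^+.\label{E-2}
\end{align}
Here $\partial_I$ is the one-sided derivative in the direction $\one_I$, which is required to exist.

\begin{proposition}\label{P-char}
For every real matrix $C$, equations \eqref{E-1}--\eqref{E-2} have a continuous homogeneous solution if and only if $\lambda$ is the mean cycle time of \eqref{E-sys}.
\end{proposition}

\subsubsection{Matrices of Rank at Most Two}

Let $\Gamma$ be the additive group generated by the $c_{ij}$. The following subdivision is finite even when the constants are incommensurable.

\begin{lemma}\label{L-graph}
If $C$ has tropical rank at most two, then $\T$ can be subdivided into a finite graph with the following properties.
\begin{enumerate}
\item Each edge $e$ is parametrized as $w_e(x)=v_e+xl_e\one_{I_e}$, $0\le x\le1$, where $l_e>0$ and $\emptyset\ne I_e\ne[n]$. The coordinates of $C\otimes w_e(x)$ and $f(w_e(x))$ are affine in $x$, with slopes $0$ or $l_e$.
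\item The map $f$ sends vertices to vertices. For each edge $e$, either $f$ collapses $e$ to a vertex, or $f(w_e(x))=w_{e'}(x)+\gamma_e\one$ for an edge $e'$ and a constant $\gamma_e$.
\item If a power of $C$ has tropical rank one, then every sequence $e,e',e'',\dots$ ends in a collapsed edge, the vertices have representatives in $\Gamma^n$, and $l_e\in\Gamma$.
\end{enumerate}
\end{lemma}

Fix representatives $v\in W$ of the vertices, and let $\omega$ be the finite vector of the unknowns $\lambda$ and $H_s(v)$. By homogeneity, $\omega$ determines $H$ at every representative of a vertex. For $G_e(x)=H(w_e(x))$ and $s\in S^-$, equation \eqref{E-1} becomes
\begin{equation}\label{E-ode}
G_{e,s}'=
\begin{cases}
-l_e(Q_{I_e}G_e)_s,& j(s)\in I_e,\\
l_e\big(1+(Q_{[n]\setminus I_e}G_e)_s\big),& j(s)\notin I_e,
\end{cases}
\qquad G_{e,s}(0)=H_s(v_e).
\end{equation}
Collect the components $G_{e,s}$ with $s\in S^\pm$, over all edges, into vectors $G^\pm$. Equation \eqref{E-2} becomes
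\begin{equation}\label{E-alg}
G^+(x)=B^+(x)G^+(x)+B^-(x)G^-(x)+b(x,\omega).
\end{equation}
If $e$ is not collapsed, the block $(e,e')$ of $B^\pm$ consists of the $S^\pm$ columns of $P(w_e(x))$, and $b_e=(\gamma_e-\lambda)\one$. All other blocks are zero. If $e$ is collapsed, then $b_e=P(w_e(x))H(f(w_e(x)))-\lambda\one$. In both cases $b_e$ is affine in $\omega$.

Finally, impose the conditions
\begin{equation}\label{E-lin}
\begin{gathered}
G_e(0)=H(w_e(0)),\qquad G_e(1)=H(w_e(1)),\\
H_s(v)+\lambda=\big(P(v)H(f(v))\big)_s\qquad(s\in S^+),\\
1+(Q_{[n]}H(v))_s=0\qquad(s\in S^-,\ I(v,j(s))=[n])
\end{gathered}
\end{equation}
for all edges $e$ and vertices $v$. An \emph{exponential polynomial} is a finite sum of terms $ax^pe^{\theta x}$, with $a,\theta$ complex and $p$ a nonnegative integer.

\begin{theorem}\label{T-main}
Let system \eqref{E-sys} satisfy the Assumption, and let $C$ have tropical rank at most two.
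\begin{enumerate}
\item[(i)] The matrix $\mathrm{Id}-B^+(x)$ is invertible for $0\le x\le1$. Elimination of $G^+$ turns \eqref{E-ode}--\eqref{E-alg} into a nonsingular linear initial value problem whose coefficients are ratios of exponential polynomials. Its solution is affine in $\omega$, so that \eqref{E-lin} is a finite linear system for $\omega$. This system is consistent, and in every solution $\lambda$ is the mean cycle time.
\item[(ii)] If a power of $C$ has tropical rank one, the functions $G_{e,s}$ are exponential polynomials, obtained by solving finitely many equations with constant coefficients. If, moreover, each nonzero $\xi_{ij}$ is exponential with rate $\mu_{ij}$, then $\lambda$ belongs to the field generated over $\mathbb{Q}$ by the numbers $\mu_{ij}$, $c_{pq}$ and $e^{\mu_{ij}c_{pq}}$.
\end{enumerate}
\end{theorem}

Part (i) applies to every second-order matrix $C$. Part (ii) applies to such a matrix unless
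$$
c_{12}+c_{21}>2\max(c_{11},c_{22})\qquad\text{or}\qquad 2c_{11}=2c_{22}>c_{12}+c_{21}.
$$
Indeed, outside these cases, normalize so that $c_{11}=0\ge c_{22}$. Then $kc_{22}\le c_{12}+c_{21}\le0$ for large $k$, and hence $(C^k)_{ij}=c_{i1}+c_{1j}$.

The size of system \eqref{E-lin} depends on the constants and can be exponential in $n$. For particular matrices most of the unknowns can be eliminated.

\subsection{Solutions for Particular Matrices}

Where the rate is taken to be one, a general rate $\mu$ is recovered by multiplying the constants by $\mu$ and dividing the result by $\mu$.

\subsubsection{Matrices With One Random Entry}\label{S-one}

Let $\alpha_k$ be exponential with rate one, let $b,c,d\ge0$, and put
$$
A(k)=\begin{pmatrix}\alpha_k&b\\c&d\end{pmatrix},\qquad L=|b+c-d|.
$$
Then
$$
\lambda-d=
\begin{cases}
\dfrac{2e^{-L}}{2e^{2d}-2(d+L)e^{d}+L^2},& b+c\le d,\\[3mm]
\dfrac{2}{2e^{d-L}(e^d-d+L)+(1-e^{-L})^2},& d\le b+c\le2d,\\[3mm]
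\dfrac{2}{2e^L+(1-e^{-d})^2}+\displaystyle\int_0^{L-d}\!\frac{du}{1+e^{L-d-2u}-e^{-d-u}},& b+c\ge2d.
\end{cases}
$$
The cases $b=c=0$, $b=c=d$ and $c=d=0$ give three of the formulas in \cite{K}. Since only $b+c$ matters, this family also overlaps with that of \cite{KV}. We include it as a check of the method and claim no priority for it.

\subsubsection{Matrices With Two Random Entries}\label{S-two}

Let $\beta_k,\gamma_k$ be exponential with rates $\nu,\sigma$, let $c\ge0$, and put
$$
A(k)=\begin{pmatrix}c&\beta_k\\ \gamma_k&c\end{pmatrix},\qquad
\kappa=\nu+\sigma,\quad a=e^{-2\nu c},\quad b=e^{-2\sigma c}.
$$
With $p=e^{-\nu(c+y)}$ and $q=e^{-\sigma(c-y)}$, define
$$
J_i=\int_{-c}^c\frac{pq\,(p+q)^i}{(p+q-pq)^2}\,dy,\qquad i=0,1.
$$
Then
\begin{equation}\label{E-two}
\lambda=c+\frac{J_1+\dfrac{a(2\kappa+\nu a)}{\nu(2\kappa-\sigma a)}+\dfrac{b(2\kappa+\sigma b)}{\sigma(2\kappa-\nu b)}}
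{\kappa\Big(J_0+\dfrac{2a}{2\kappa-\sigma a}+\dfrac{2b}{2\kappa-\nu b}\Big)}.
\end{equation}
At $c=0$ this reduces to \eqref{E-old}. For $\nu=\sigma=1$ it becomes
\begin{equation}\label{E-eq}
\lambda=c+\frac{5+4M}{2(1+e^{2c}+M)},\qquad
M=\frac{\pi-6\theta}{4\sin2\theta},\qquad \theta=\arcsin\frac{e^{-c}}2.
\end{equation}
Formula \eqref{E-eq} also holds when the diagonal entries are exponential with rate one and both off-diagonal entries equal $c$. To see this, interchange the two coordinates of $z(k)$ at all odd times.

\subsubsection{Matrices of Any Order With Random Diagonal}\label{S-star}

Let $n\ge3$, let the diagonal entries be exponential with rate one, and let all other entries equal $c\ge0$. Put $\rho=e^{-c}$ and
$$
b_i^m(p)=\binom mi p^i(1-p)^{m-i},\qquad
\varphi(y)=1-e^{-\min(y,c)}-\rho\min(y,c).
$$
Then $\lambda=c+\ell$, where $\ell$ is the only number for which the following equations in the unknowns $u_{k,m}$, with $k,m\ge0$ and $k+m\le n$, are consistent:
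\begin{equation}\label{E-star}
\begin{aligned}
(k+m)u_{k,m}&=1+ku_{k-1,m+1}+mu_{k,m-1}\qquad(k\ge2),\\
u_{0,m}+\ell&=\sum_{i=0}^m b_i^m(\rho)\,u_{i,n-i},\\
u_{1,m}+\ell&=1+\sum_{i=0}^m\int_0^\infty b_i^m(\rho e^{-y})\Big(\rho\,u_{i+1,n-i-1}+\varphi(y)\,u_{i,n-i-1}\\
&\hspace{35mm}+(1-\rho-\varphi(y))\,u_{i,n-i}\Big)e^{-y}\,dy.
\end{aligned}
\end{equation}
The term $mu_{k,m-1}$ is absent when $m=0$. For each $n\ge3$, the difference $\lambda-c$ is a rational function of $e^{-c}$ with rational coefficients. This may be compared with the arcsine in \eqref{E-eq} for $n=2$.

\appendix
\section{Solution Procedures}

\subsection{A Matrix of Any Rank: Proof of Proposition~\ref{P-char}}\label{A-char}

\paragraph{The Poisson equation.}
Let $\lambda$ be the mean cycle time, and let $A$ be distributed as $A(1)$. The functions
$$
h_k(z)=\E\max_i\big(A(k)\otimes\dots\otimes A(1)\otimes z\big)_i
$$
are homogeneous and $1$-Lipschitz in the maximum norm, and $h_{k+1}(z)=\E h_k(A\otimes z)$. The averages $g_N=N^{-1}\sum_{k=0}^{N-1}(h_k-h_k(0))$ are also homogeneous and $1$-Lipschitz. They vanish at $0$ and satisfy
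$$
\E g_N(A\otimes z)-g_N(z)=\frac{h_N(z)-h_0(z)}N\to\lambda.
$$
By the Arzel\`a--Ascoli theorem, a subsequence converges to a homogeneous $1$-Lipschitz function $h$. Dominated convergence gives
\begin{equation}\label{E-poisson}
h(z)+\lambda=\E h(A\otimes z),\qquad z\in\R^n.
\end{equation}

\paragraph{Construction of $H$.}
Given $w\in\R^n$ and $s\in S$, start node $j$ in state $s_j$ at time $w_j$, independently for different $j$. Let $\tau_{ij}\ge w_j$ be the first time at which node $j$ is sending and its clock $(i,j)$ is stopped. Put
$$
Z_i=\max_j(c_{ij}+\tau_{ij}),\qquad H_s(w)=\E h(Z).
$$
The joint law of the variables $\tau_{ij}-w_j$ does not depend on $w$. Hence $H_s$ is homogeneous and $1$-Lipschitz. Note also that $Z\ge C\otimes w$.

Let $w'\ge w$. Observing each node $j$ only from time $w'_j$ onward replaces $\tau_{ij}$ by $\max(\tau_{ij},w'_j)$. With $\vee$ denoting the componentwise maximum, the Markov property gives
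\begin{equation}\label{E-shift}
\Big(\exp\Big(\sum_j(w'_j-w_j)Q_j\Big)H(w')\Big)_s=\E h\big(Z\vee(C\otimes w')\big).
\end{equation}

\paragraph{Verification of \eqref{E-1}.}
Let $w\in W$, $s\in S^-$, $j=j(s)$ and $I=I(w,j)$. Take $w'=w+t\one_I$ with $t>0$ small. By \eqref{E-dir},
$$
C\otimes w'=C\otimes(w+t\one_{\{j\}}).
$$
With probability $1-O(t)$, node $j$ is still waiting at time $w_j+t$, and in that case $Z\ge C\otimes w'$. In all cases $Z\ge C\otimes w'-t\one$. The right side of \eqref{E-shift} is therefore $H_s(w)+O(t^2)$. Since $H$ is Lipschitz, the left side is
$$
H_s(w+t\one_I)+t(Q_IH(w))_s+O(t^2).
$$
This proves \eqref{E-1}.

\paragraph{Verification of \eqref{E-2}.}
Let $s\in S^+$, let $w\in\R^n$ be arbitrary, and put $m=C\otimes w$. By \eqref{E-poisson}, $H_s(w)+\lambda=\E h(A\otimes Z)$, where $A$ is independent of $Z$.

Delay each clock $(i,j)$ by $c_{ij}$, so that it starts at time $w_j+c_{ij}\le m_i$. Then $Z_i$ is the first time, not earlier than $m_i$, at which all clocks of row $i$ are stopped. At time $Z_i$, start the clocks of column $i$ of $A$. From time $m_i$ onward, this process is a copy of node $i$.

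The joint initial state of these copies has the law given by row $s$ of the product of the first two factors in \eqref{E-P}. Given that state, the copies are independent. Their times $\tau_{pi}$ equal $Z_i+\xi_{pi}$, so that the vector they define is $A\otimes Z$. Consequently,
$$
H_s(w)+\lambda=\Big(\exp\Big(\sum_{i,j}(m_i-c_{ij}-w_j)T_{ij}\Big)RH(m)\Big)_s.
$$
Since $C\otimes\hat m=C\otimes m$, identity \eqref{E-shift} gives
$$
H(m)=\exp\Big(\sum_i(\hat m_i-m_i)Q_i\Big)H(\hat m).
$$
This proves \eqref{E-2}, for all $w\in\R^n$.

\paragraph{Uniqueness of $\lambda$.}
Let $(H,\lambda)$ and $(\tilde H,\tilde\lambda)$ be two solutions. The difference $D=H-\tilde H$ is continuous on the compact set $\T\times S$. Let its maximum $D^*$ be attained at $(w,s)$.

Suppose that $s\in S^-$, and put $j=j(s)$ and $I=I(w,j)$. Then
$$
0=\partial_ID_s(w)+\sum_{i\in I}\sum_{s'\ne s}(Q_i)_{ss'}\big(D_{s'}(w)-D^*\big).
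$$
No term is positive, so all terms vanish. Thus the maximum is also attained at $(w,s')$ whenever node $j$ can move from $s$ to $s'$ in one transition. A finite sequence of such transitions makes node $j$ sending. Treating the waiting nodes in turn, we reach a maximum point with $s\in S^+$.

As $P(w)$ is stochastic, \eqref{E-2} now gives $D^*+\lambda-\tilde\lambda\le D^*$. Interchanging the solutions yields $\lambda=\tilde\lambda$. \qed

\subsection{The Finite Graph: Proof of Lemma~\ref{L-graph}}

The set $W$ consists exactly of the vectors $w_j=\min_i(u_i-c_{ij})$ with $u\in\R^n$. Indeed, such a vector satisfies $C\otimes w\le u$ and hence $\hat w\le w$; the converse is immediate. Thus $\T$ is the min-plus convex hull of the rows of $-C$.

By \cite[Lemma~10 and Theorem~15]{DS}, this hull is a finite polyhedral complex, with cells defined by inequalities of the form $w_p-w_j\le c_{ij}-c_{ip}$. By \cite[Theorem~4.2]{DSS}, its dimension is at most one. The equalities valid on an edge link the coordinates into two classes, and those valid at a vertex link all coordinates. Hence the edges have the form $v+y\one_I$, and the vertices have representatives in $\Gamma^n$.

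Along an edge, each coordinate of $C\otimes w$ and $f(w)$ is built by maxima and minima from functions $\gamma$ and $\gamma+y$ with $\gamma\in\Gamma$. Add their finitely many breakpoints, which have $y\in\Gamma$, to the vertex set. On each resulting edge,
$$
f(v+y\one_I)=f(v)+y\one_J
$$
for some $J\subset[n]$. The edge is collapsed if $J=\emptyset$ or $J=[n]$. Otherwise $f$ is injective on it and preserves length, measured by $y$.

From $C\otimes\hat z=C\otimes z$ we get $f^k(w)=\widehat{C^k\otimes w}$. The cyclicity theorem \cite{BCOQ,HOW} provides integers $k_0,p\ge1$ such that all entries of $C^{k_0+p}-C^{k_0}$ are equal. Therefore $f^{k_0+p}=f^{k_0}$ on $\T$. Adding all forward images of the vertices gives a finite vertex set $V_1$ with $f(V_1)\subset V_1$.

Enlarge $V_1$ to a set $V$ by adding every point $t$ with the following property: for some $k\ge1$, the points $t,f(t),\dots,f^{k-1}(t)$ are interior to noncollapsed edges of the subdivision by $V_1$, and $f^k(t)\in V_1$. Necessarily $k<k_0+p$, since otherwise $f^k(t)=f^{k-p}(t)\notin V_1$. For each $k$ there are finitely many such points, by injectivity on noncollapsed edges. So $V$ is finite, and $f(V)\subset V$.

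An interior point of a noncollapsed edge belongs to $V$ exactly when its image does. Hence every edge of the subdivision by $V$ is mapped onto a vertex or onto an edge. All points of $V$ have representatives in $\Gamma^n$. This is because $f(\Gamma^n)\subset\Gamma^n$, and because for $v\in\Gamma^n$ and $\emptyset\ne J\ne[n]$, the point $v+y\one_J$ has such a representative exactly when $y\in\Gamma$.

It remains to choose orientations preserved by $f$. Reversing an edge replaces $I$ by its complement and preserves property~1. If $C^k$ has rank one, its entries have the form $u_i+v_j$, and $f^k$ is constant on $\T$. Every sequence $e,e',\dots$ then ends in a collapsed edge. We orient the collapsed edges arbitrarily and pull the orientations back, which also gives property~3. Otherwise we cut every edge at its midpoint and orient both halves toward that midpoint. These orientations are preserved by $f$. \qed

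\subsection{A Matrix of Rank at Most Two: Proof of Theorem~\ref{T-main}}

\paragraph{Invertibility.}
Choose a clock $(i,j)$ that is running at its start with positive probability. Consider two successive transitions of the form \eqref{E-P}, starting in $S^+$. Suppose that the first ends in $S^+$ almost surely. Then node $j$ has started a new clock $(i,j)$ during that transition. With positive probability this clock keeps a running state throughout both transitions, which have bounded duration. In that case node $i$ is waiting at the end.

Thus the probability that both transitions end in $S^+$ is always less than one. All row sums of the nonnegative matrix $B^+(x)^2$ are therefore less than one, and $\mathrm{Id}-B^+(x)$ is invertible.

By Lemma~\ref{L-graph}, the times in \eqref{E-P} are affine along each edge. The matrices $T_{ij}$ commute with one another, and so do the $Q_i$. Hence the entries of $B^\pm$ and the coefficients of $b$ are exponential polynomials. Substituting
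$$
G^+=(\mathrm{Id}-B^+)^{-1}(B^-G^-+b)
$$
into \eqref{E-ode} gives the stated initial value problem. It has a unique solution on $[0,1]$, affine in $\omega$.

\paragraph{Equivalence with \eqref{E-1}--\eqref{E-2}.}
Let $w$ be interior to an edge $e$, and let $I$ be whichever of $I_e$ and $[n]\setminus I_e$ contains $j$. For small $t$, the vector $w+t\one_I$ lies in $W$ and dominates $w+t\one_{\{j\}}$. By monotonicity, $I(w,j)\subset I$. The direction $\one_{I(w,j)}$ does not leave the edge, so $I(w,j)=I$.

Together with homogeneity, this shows that \eqref{E-1} inside an edge is \eqref{E-ode}, with a right derivative in the first case and a left derivative in the second. A continuous function with a continuous one-sided derivative is continuously differentiable. The solution supplied by Proposition~\ref{P-char} therefore satisfies \eqref{E-ode}--\eqref{E-lin}, and the linear system is consistent.

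Conversely, take any solution $\omega$ of \eqref{E-lin}. The functions $G_e$ and the vertex values define a homogeneous function $H$ on $W$, continuous by the first line of \eqref{E-lin}. It satisfies \eqref{E-2} everywhere, and \eqref{E-1} inside the edges.

Consider \eqref{E-1} at a vertex $v$, with $I=I(v,j(s))$. If $I=[n]$, it is the last line of \eqref{E-lin}. If $I\ne[n]$, the ray $v+t\one_I$ enters an edge $e$. Then $I$ is the one of $I_e$ and its complement that contains $j(s)$, and \eqref{E-1} is \eqref{E-ode} at an endpoint. By Proposition~\ref{P-char}, $\lambda$ is the mean cycle time. This proves (i).

\paragraph{The elementary case.}
Suppose that a power of $C$ has rank one. By Lemma~\ref{L-graph}, we can order the edges so that $e'$ precedes $e$. Equation \eqref{E-alg} expresses $G_e^+$ through $\omega$ and functions already found. Equation \eqref{E-ode} for $G_e^-$ then has constant coefficients and an exponential polynomial as its forcing term. By induction, all $G_e$ are exponential polynomials.

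Now let the clocks be exponential. Denote by $\mathbb F$ the field in the theorem and by $\Lambda$ the additive group generated by the rates. Choose the representatives of the vertices, including the $v_e$, in $\Gamma^n$, and use the variable $y=l_ex$. Let $\mathcal R$ be the ring of finite sums of terms $ay^pe^{\theta y}$ with $a\in\mathbb F$ and $\theta\in\Lambda$. It has three properties:
\begin{itemize}
\item it is preserved by the substitutions $y\mapsto\gamma\pm y$ with $\gamma\in\Gamma$;
\item its elements take values in $\mathbb F$ at points of $\Gamma$;
\item it contains the solution of $g'=\theta g+r$ whenever $\theta\in\Lambda$, $r\in\mathcal R$ and $g(0)\in\mathbb F$.
\end{itemize}

Every transition stops a clock or turns a waiting node into a sending one. In a suitable order of the states, all $T_{ij}$ and $Q_j$ are therefore triangular, with entries in $\Lambda$. System \eqref{E-ode} is then triangular too, and $R$ has entries $0$ and $1$. By the three properties, the entries of $P(w_e)$ lie in $\mathcal R$. By induction, so do the coefficients of each $G_e$ as an affine function of $\omega$.

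Thus \eqref{E-lin} is a consistent linear system over $\mathbb F$. It has a solution over $\mathbb F$, and (i) gives $\lambda\in\mathbb F$. \qed

\subsection{A Matrix With One Random Entry}

We derive the formulas of Section~\ref{S-one} from the Lipschitz solution $H$ of Appendix~\ref{A-char}. A constant shift of $z_1$ changes $b$ and $c$ but preserves $b+c$ and $\lambda$. We may therefore take $b=c$.

The set $\T$ is the segment $w(u)=(\min(b,d-b)+u,\,0)$, $0\le u\le L$. Node~2 has one state. Node~1 has the states $2$ (waiting), $1$ (sending, clock running) and $0$ (sending, clock stopped). Write $G_s(u)=H_s(w(u))$, add a constant so that $G_0(0)=0$, and put
$$
\ell=\lambda-d,\qquad g=G_1(0),\qquad D=G_2-G_1.
$$
Equation \eqref{E-1} says that $G_2'=D$ and $D(L)=1$. Hence
\begin{equation}\label{E-D}
D(u)=e^{u-L}+\int_u^Le^{u-x}G_1'(x)\,dx.
\end{equation}

Suppose that $2b\le d$. Then $C\otimes w(u)=(b+u,d)$ and $f(w(u))=w(0)+d\one$. Equation \eqref{E-2} reads
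$$
G_0(u)+\ell=e^{u-d}g,\qquad G_1(u)+\ell=e^{u-d}\big(D(0)+(1+d-u)g\big).
$$
At $u=0$ we obtain $g=\ell e^d$ and $D(0)=\ell e^d(e^d-d)$. Equation \eqref{E-D} gives
$$
D(0)=e^{-L}+e^{-d}\big(LD(0)+(dL-L^2/2)g\big),
$$
and the first formula follows.

Suppose that $2b\ge d$, and put $K=L-d$. Now $C\otimes w(u)=(b,d+u)$. For $u\ge\max(K,0)$ we have $f(w(u))=w(0)+(d+u)\one$, and
\begin{equation}\label{E-right}
\begin{aligned}
G_0(u)+\ell&=u+e^{K-u}g,\\
G_1(u)+\ell&=u+e^{K-u}g+e^{-d}\big(D(0)+(u-K)g\big).
\end{aligned}
\end{equation}
If $K\le0$, setting $u=0$ gives $g=\ell e^{d-L}$ and $D(0)=g(e^d-d+L)$. Equation \eqref{E-D} gives $D(0)=1-\ell(1-e^{-L})^2/2$. These relations yield the second formula.

If $K>0$, then $f(w(u))=w(K-u)+(d+u)\one$ for $0\le u\le K$, and
\begin{align*}
G_0(u)+\ell&=u+G_1(K-u),\\
G_1(u)+\ell&=u+G_1(K-u)+e^{u-L}D(K-u).
\end{align*}
Differentiating the last equation and using $D'=D-G_1'$, we find that
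$$
G_1'(u)=1-(1-e^{u-L})G_1'(K-u)
$$
almost everywhere. Combining this with the same equation at $K-u$ gives $G_1'(u)=(1+e^{K-2u}-e^{-d-u})^{-1}$. The two equations at $u=0$ give $\ell=G_1(K)$ and $D(K)=e^Lg$. By \eqref{E-D} and \eqref{E-right}, $D(K)=1-g(1-e^{-d})^2/2$. This determines $g$, and $\ell=g+\int_0^KG_1'(u)\,du$ is the third formula.

\subsection{A Matrix With Two Random Entries}

For the matrix of Section~\ref{S-two}, it is quickest to obtain the differential equation directly from \eqref{E-poisson}. Put $\ell=\lambda-c$ and $y=z_1-z_2$, and write $h(z)=(\nu z_1+\sigma z_2)/\kappa+g(y)$. Define
$$
U(y)=\E g(y+\beta_1),\qquad V(y)=\E g(y-\gamma_1),\qquad D=U-V.
$$
Then $U'=\nu(U-g)$, $V'=\sigma(g-V)$, and $\E g(y+\beta_1-\gamma_1)=(\sigma U+\nu V)/\kappa$.

Let $|y|\le c$. In one step both coordinates grow by $c$, and they receive independent exponential increments with probabilities $p$ and $q$. With $\Delta=p+q-pq$, equation \eqref{E-poisson} becomes
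$$
\kappa\Delta g=(\kappa p-\nu pq)U+(\kappa q-\sigma pq)V+p+q-\kappa\ell.
$$
Since $D'=\nu U+\sigma V-\kappa g$, it follows that $\Delta D'=(\nu q-\sigma p)D+\kappa\ell-p-q$. We also have $(\Delta/(pq))'=(\nu q-\sigma p)/(pq)$, so
$$
\Big(\frac{pq}{\Delta}D\Big)'=\frac{pq(\kappa\ell-p-q)}{\Delta^2}.
$$
Integration over $[-c,c]$ gives
\begin{equation}\label{E-int}
aD(c)-bD(-c)=\kappa\ell J_0-J_1.
\end{equation}

For $y\ge c$, the new second coordinate is $z_1+\gamma_1$, and \eqref{E-poisson} becomes
$$
g(y)=V(c)-\ell+\frac{\sigma(y-c)+1+p\,(1+\sigma D(c))}{\kappa}.
$$
Put $y=c+\beta_1$ and take expectations; the mean of $p$ is then $a/2$. This calculation and its mirror image give
$$
D(c)=\frac{2\kappa/\nu+a-2\kappa\ell}{2\kappa-\sigma a},\qquad
-D(-c)=\frac{2\kappa/\sigma+b-2\kappa\ell}{2\kappa-\nu b}.
$$
Substitution into \eqref{E-int} proves \eqref{E-two}.

For $\nu=\sigma=1$, put $\rho=e^{-c}$, so that $\Delta=2\rho\cosh y-\rho^2$, and let $M_i=\int_0^c\Delta^{-i}dy$. Then $J_0=2\rho^2M_2$ and $J_1=2\rho^2(M_1+\rho^2M_2)$. Integrating the identity
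$$
(\Delta'/\Delta)'=\rho^2(4-\rho^2)\Delta^{-2}-\rho^2\Delta^{-1}
$$
over $[0,c]$ gives $(4-\rho^2)M_2=\rho^{-2}-1+M_1$. Finally, with $\rho=2\sin\theta$,
$$
M_1=\int_1^{1/\rho}\frac{dt}{\rho(t^2-\rho t+1)}=\frac{\pi-6\theta}{4\sin2\theta}.
$$
These relations reduce \eqref{E-two} to \eqref{E-eq}.

\subsection{A Matrix of Any Order With Random Diagonal}

For the matrix of Section~\ref{S-star}, the function $h$ constructed in Appendix~\ref{A-char} is symmetric. Hence $H_s(0)=u_{k,m}$ depends only on the number $k$ of waiting nodes and the number $m$ of sending nodes with a running clock.

If two distinct nodes $i,j$ are waiting, then $C\otimes(t\one_{\{i,j\}})=C\otimes(t\one)$. The verification of \eqref{E-1} applies with $w'=t\one$ and gives $1+(Q_{[n]}H(0))_s=0$. This is the first line of \eqref{E-star}. The second line is \eqref{E-2} at $w=0$.

Suppose that only node $j$ is waiting. Condition on the exponential time $y$ at which it becomes sending, and apply \eqref{E-2} at $w=y\one_{\{j\}}$. The $j$th coordinate of $C\otimes w$ is $\max(y,c)$, and the others equal $y+c$. Since $n\ge3$, we have $f(w)=(y+c)\one$.

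Each of the $m$ other running clocks survives with probability $\rho e^{-y}$, and then its node becomes waiting. The remaining nodes other than $j$ become sending with running clocks. With $t=\min(y,c)$, clock $(j,j)$ runs for the time $c-t$ before regrouping, and node $j$ runs for the time $t$ after it. So node $j$ ends up waiting with probability $\rho$, and sending with a stopped clock with probability $1-e^{-t}-\rho t=\varphi(y)$. Averaging over $y$ gives the third line of \eqref{E-star}.

By the first line, the difference of two solutions of \eqref{E-star} attains its maximum at a pair with $k\le1$. The other two lines then show, as in Appendix~\ref{A-char}, that both solutions have the same $\ell$.

Integration by parts gives, for integers $r\ge1$,
$$
\int_0^\infty e^{-ry}\varphi(y)\,dy=\frac{1-\rho^{r+1}}{r(r+1)}-\frac{\rho-\rho^{r+1}}{r^2}.
$$
The coefficients of \eqref{E-star} thus lie in $\mathbb Q[\rho]$. The system is consistent at a transcendental $\rho\in(0,1)$, so it has a solution in rational functions of $\rho$ over $\mathbb Q$. By uniqueness, its component $\ell$ equals $\lambda-c$ for all but finitely many $\rho\in(0,1]$. Since $\lambda$ is $1$-Lipschitz in $c$, the equality extends to all $c\ge0$.

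\end{document}
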